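\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Solving Regularized Exp, Cosh and Sinh Regression with One Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential unit in attention led Li, Song and Zhou to study regression through the functions $\exp$, $\cosh$ and $\sinh$. We give a short proof that the regularized problem can be solved in input sparsity time. The proof rests on one scalar estimate and one contraction inequality. It treats the three functions together and uses a single sketch.

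Formally, the task is to minimize $0.5\|f(Ax)-b\|_2^2+0.5\|\diag(w)Ax\|_2^2$ for $A\in\R^{n\times d}$, given a point within distance $r$ of the optimum. Under their hypotheses, we reach Euclidean error $\epsilon$ in $\lceil\log(r/\epsilon)\rceil$ iterations of time $O(\nnz(A)+d^2)$ each. The setup does not depend on $\epsilon$. It takes $\wt O(\nnz(A)+d^\omega)$ time plus $O(\log\min\{\kappa,1/r\})$ warm-up steps, where $\kappa$ is the condition number of the Hessian. The warm-up fits within the original time bound unless $\kappa$ and $1/r$ are both larger than quasi-polynomial and $\epsilon>r^2$. In that case we do not recover the original total time, whose proof relies on a false matrix inequality.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

An attention layer \cite{vsp+17} exponentiates linear scores and then normalizes them. Keeping one column of scores and dropping the normalization leads to the problem of fitting $\exp(Ax)$ to a vector $b$. Li, Song and Zhou \cite{lsz23} made this problem convex with a quadratic regularizer, and did the same for $\cosh$ and $\sinh$. Their main theorem asserts that, from a good initial point $x_0$, an approximate Newton method comes within $\epsilon$ of the optimum $x^*$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations, each of time $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$.

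For each of the three functions, their argument computes the Hessian and shows that it is positive definite and locally Lipschitz. It then samples a new approximate Hessian at every step, derives a linear-quadratic error recursion, and uses induction to keep the iterates near $x^*$.

Most of this can be avoided. The loss is a sum of scalar functions $\varphi_i((Ax)_i)$. The hypotheses place $(Ax^*)_i$ in a known interval on which $\varphi_i''$ is constant up to $20\%$. We continue $\varphi_i'$ linearly outside that interval, a device taken from \cite{bcll18}. The optimum does not move, and one fixed matrix now approximates the Hessian on all of $\R^d$. Newton's update with that matrix is a global contraction. So we need no matrix Lipschitz bound, no neighborhood to stay in, and no union bound over iterations.

\subsection{Our Results}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
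Let $f\in\{\exp,\cosh,\sinh\}$, and let $x^*$ minimize
\begin{align*}
L(x)=0.5\|f(Ax)-b\|_2^2+0.5\|\diag(w)Ax\|_2^2 .
\end{align*}
Suppose that $\|A\|,\|b\|_2,\|x^*\|_2\le R$, that $w_i^2\ge 0.5b_i^2+1+l/\sigma_{\min}(A)^2$ for all $i$, and that $r=\|x_0-x^*\|_2$ satisfies $\sqrt n\,e^{6R^2}r\le 0.1l$. Let $\kappa$ be the condition number of $\nabla^2L(x^*)$, and let
\begin{align*}
\Gamma:=\max\{0,\ \log\min\{\kappa,1/r\}\}.
\end{align*}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} finds $\wt x$ with $\|\wt x-x^*\|_2\le\epsilon$ in $\lceil\log(r/\epsilon)\rceil$ iterations of time $O(\nnz(A)+d^2)$ each, after a setup of time
\begin{align}\label{eq:setup}
O\big((\nnz(A)+d^\omega)\poly(\log(n/\delta))+(\nnz(A)+d^2)\,\Gamma\big).
\end{align}
\end{theorem}

\begin{algorithm}[!ht]
\caption{Newton method with one sketch}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{OneSketch}{$A,b,w,f,R,x_0,r,\epsilon,\delta$}
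\State Form the intervals $J_i$ and the diagonal matrix $D$ \Comment{Definition~\ref{def:box}}
\State Compute $\wt H\approx A^\top DA$ and $\wt H^{-1}$ \Comment{Lemma~\ref{lem:sketch}}
\State $K_1\gets\tr(\wt H)\tr(\wt H^{-1})$, \ $K_2\gets\sqrt n/r^3$, \ $K\gets\min\{K_1,K_2\}$
\State $x\gets x_0$ if $K=K_1$, and $x\gets{\bf 0}_d$ otherwise \Comment{Lemma~\ref{lem:start}}
\State Repeat $S:=\max\{0,\lceil0.5\log K\rceil\}$ times: $x\gets x-\wt H^{-1}\wt g(x)$ \Comment{Warm-up, end of setup}
\For{$t=1\to T:=\lceil\log(r/\epsilon)\rceil$}
\State $x\gets x-\wt H^{-1}\wt g(x)$ \Comment{Definition~\ref{def:update}}
\EndFor
\State \Return $\wt x\gets x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The formal version has the hypotheses, error norm, success probability and iteration count of \cite[Theorem 6.11]{lsz23}, and its iterations are cheaper. It differs from that theorem in two ways.

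First, the algorithm is different. This is unavoidable, because the update analyzed in \cite{lsz23} can need $\Omega(r)$ steps under these hypotheses (Appendix~\ref{app:gaps}).

Second, there is a setup phase. Even with the whole setup charged to the iterations, we obtain the time per iteration stated in \cite{lsz23} whenever \emph{any one} of the following holds:
\begin{align}\label{eq:regimes}
\kappa\le 2^{\poly(\log(n/\delta))},\qquad r\ge 2^{-\poly(\log(n/\delta))},\qquad \epsilon\le r^2 .
\end{align}
For example, this covers all admissible real $A,b,w$ when $\epsilon$ is a fixed-point number with polylogarithmically many bits, since we may assume $r>\epsilon$. If all three conditions fail, the last term of Eq.~\eqref{eq:setup} may exceed the total time claimed in \cite{lsz23}, and we do not prove that claim. The original proof does not establish it either (Appendix~\ref{app:gaps}). Appendix~\ref{app:gamma} shows what removing the term would imply for least squares.

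\subsection{Related Work}

\paragraph{Attention Theory}
The scheme of \cite{lsz23} was carried over to softmax regression \cite{dls23} and to rescaled hyperbolic regression \cite{gsy25}. The latter paper already handles the three functions together through $f''=f$. Both keep the matrix Lipschitz estimate and resample the Hessian at each step. We know of no earlier simplification of the proof.

\paragraph{Input sparsity time algorithms}
Preconditioning least squares with one sketch goes back to \cite{rt08}; see also \cite{cw13,pw16}. The only nontrivial result we import is the sparse embedding of \cite{nn13}. It takes the place of the sampling result that \cite{lsz23} imports for the same purpose.

\paragraph{Newton Method and Hessian Computation}
The closest work in technique is by Bubeck, Cohen, Lee and Li \cite[Sections 2.2 and 3]{bcll18}, on $\ell_p$ regression. They extend a separable loss quadratically outside a box that contains the optimum, and then apply a fixed sparsified preconditioner. Definition~\ref{def:update} is a variant of their extension. What we add is that the hypotheses of \cite{lsz23} supply a suitable box, together with the bound on the warm-up. Freezing the Hessian is the classical chord method \cite{k95}. Measuring progress in a Hessian norm is also standard \cite{mbr19,ylz21}. In the Euclidean norm, the known error recursion carries a factor $\sqrt\kappa$ \cite[Lemma 7]{xyr+16}.

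\paragraph{Roadmap.}
Section~\ref{sec:preli} collects notation and tools. Section~\ref{sec:reg} proves the scalar estimate. Section~\ref{sec:newton} proves the contraction and the main result. Appendix~\ref{app:orig} discusses the original statement and is not needed for the proof.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notations} fixes notation, Section~\ref{sec:basic} lists what we use about $f$, and Section~\ref{sec:sketch} recalls the sketch.

\subsection{Notations}\label{sec:notations}

We write $\|A\|$, $\sigma_{\min}(A)$ and $\nnz(A)$ for the spectral norm, the least singular value and the number of nonzero entries of $A\in\R^{n\times d}$. As is implicit in \cite{lsz23}, $A$ has rank $d$. For $B\succ0$, let $\|v\|_B:=(v^\top Bv)^{1/2}$. Scalar functions act on vectors entrywise, and logarithms are natural.

Time counts operations on real numbers, including square roots, $\exp$ and $\log$. Multiplying or inverting $d\times d$ matrices takes time $O(d^\omega)$. A zero row of $A$ only adds a constant to the loss, so all computations skip such rows.

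\subsection{Basic Algebras}\label{sec:basic}

\begin{fact}\label{fac:f}
For $f=\exp,\cosh,\sinh$, let $c=0,-1,1$ respectively. Then $f''=f$ and $(f')^2=f^2+c$. Moreover $|f(u)|,|f'(u)|\le e^{|u|}$ for all $u\in\R$.
\end{fact}

\subsection{Subspace Embedding}\label{sec:sketch}

\begin{theorem}[{\cite[Theorem 9 of the arXiv version]{nn13}}]\label{thm:osnap}
For $\eta\in(0,1)$ and $\delta\in(0,0.1)$, there are $m=O(d\log^8(d/\delta)/\eta^2)$ and $s=O(\log^3(d/\delta)/\eta)$ with the following property. Let $\Pi\in\R^{m\times n}$ have independent columns, each with $s$ nonzero entries $\pm1/\sqrt s$ whose positions and signs are uniformly random. For any fixed $U\in\R^{n\times d}$ with orthonormal columns, all singular values of $\Pi U$ lie in $[1-\eta,1+\eta]$ with probability at least $1-\delta$.
\end{theorem}

\begin{lemma}\label{lem:sketch}
Let $D$ be a positive diagonal matrix and let $H=A^\top DA$. With probability at least $1-\delta$, in time $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$, we can compute $\wt H$ and $\wt H^{-1}$ such that
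\begin{align}\label{eq:sketch}
0.9H\preceq\wt H\preceq1.1H .
\end{align}
\end{lemma}
\begin{proof}
Let $B=\Pi D^{1/2}A$ and $\wt H=B^\top B$. Theorem~\ref{thm:osnap}, applied with $\eta=0.04$ to the column space of $D^{1/2}A$, gives Eq.~\eqref{eq:sketch}. Forming $B$ takes time $O(s\nnz(A)+md)$. The rest is $\lceil m/d\rceil$ products of $d\times d$ matrices and one inversion.
\end{proof}

\section{Exp, Cosh and Sinh Regression}\label{sec:reg}

Section~\ref{sec:defs} states the hypotheses. Section~\ref{sec:derivatives} differentiates the loss of one row. Section~\ref{sec:constant} shows that its second derivative barely changes on a known interval around the optimum.

\subsection{Definitions}\label{sec:defs}

\begin{definition}[Loss function]\label{def:loss}
For $b,w\in\R^n$ and $f,c$ as in Fact~\ref{fac:f}, let
\begin{align*}
\varphi_i(u):=0.5(f(u)-b_i)^2+0.5w_i^2u^2,\qquad L(x):=\sum_{i=1}^n\varphi_i((Ax)_i).
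\end{align*}
\end{definition}

\begin{definition}[Hypotheses]\label{def:hyp}
Let $R,l,r>0$ and $M:=\sqrt n\,e^{6R^2}$. From now on we assume:
\begin{itemize}
\item {\bf Bounds.} $x^*$ minimizes $L$, and $\|A\|,\|b\|_2,\|x^*\|_2\le R$.
\item {\bf Weights.} $\lambda:=\min_i(w_i^2+c-0.5b_i^2)\ge l/\sigma_{\min}(A)^2$.
\item {\bf Initial point.} $\|x_0-x^*\|_2\le r$ and $Mr\le0.1l$.
\end{itemize}
\end{definition}

Our algorithm is given $R$ and $r$. The algorithm of \cite{lsz23} uses the value $\|x_0-x^*\|_2$, which is a valid choice of $r$.

\subsection{Gradient and Hessian}\label{sec:derivatives}

\begin{lemma}\label{lem:derivatives}
For each $i\in[n]$:
\begin{itemize}
\item Part 1. $\varphi_i''(u)\ge\lambda$ for all $u\in\R$.
\item Part 2. If $|u|\le R^2$, then $\varphi_i''(u)\le w_i^2+(2+R)e^{2R^2}$ and $|\varphi_i'''(u)|\le(4+R)e^{2R^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\varphi_i'=(f-b_i)f'+w_i^2u$. By Fact~\ref{fac:f},
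\begin{align*}
\varphi_i''=(f')^2+f^2-b_if+w_i^2=2f^2-b_if+c+w_i^2,\qquad \varphi_i'''=(4f-b_i)f' .
\end{align*}
Part 1 follows from $2f^2-b_if\ge-b_i^2/8$. Part 2 follows from $|f|,|f'|\le e^{R^2}$ and $|b_i|\le R$.
\end{proof}

\subsection{Hessian is Nearly Constant}\label{sec:constant}

\begin{definition}\label{def:box}
For $i\in[n]$, let
\begin{align*}
J_i:=[-R^2,R^2]\cap[(Ax_0)_i-Rr,\ (Ax_0)_i+Rr].
\end{align*}
This interval contains $(Ax^*)_i$, because $\|Ax^*\|_2\le R^2$ and $\|A(x_0-x^*)\|_2\le Rr$. Let $D$ be the diagonal matrix in which $D_{i,i}$ is the value of $\varphi_i''$ at the midpoint of $J_i$. Let $H:=A^\top DA$.
\end{definition}

\begin{lemma}\label{lem:constant}
For all $u\in J_i$, we have $|\varphi_i''(u)-D_{i,i}|\le0.2D_{i,i}$.
\end{lemma}
\begin{proof}
The point $u$ is within $Rr$ of the midpoint of $J_i$. Therefore
\begin{align}\label{eq:constant}
|\varphi_i''(u)-D_{i,i}|\le(4+R)e^{2R^2}\cdot Rr\le2e^{5R^2}r\le0.2\,l\,e^{-R^2}\le0.2\lambda\le0.2D_{i,i},
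\end{align}
where the first and last steps use Lemma~\ref{lem:derivatives}, the second uses $4R+R^2\le2+3R^2\le2e^{3R^2}$, the third uses $Mr\le0.1l$, and the fourth uses $\sigma_{\min}(A)^2\le R^2\le e^{R^2}$.
\end{proof}

\section{Newton Method}\label{sec:newton}

Section~\ref{sec:update} defines the update, and Section~\ref{sec:shrink} shows that it contracts everywhere. Section~\ref{sec:start} bounds the starting error. Section~\ref{sec:main} combines the two bounds. Throughout, $\wt H$ satisfies Eq.~\eqref{eq:sketch} for the matrix $H$ of Definition~\ref{def:box}.

\subsection{Definition and Update Rule}\label{sec:update}

\begin{definition}[Extended gradient and update]\label{def:update}
Let $p_i(u)$ be the point of $J_i$ nearest to $u$. Define
\begin{align*}
\psi_i(u):=\varphi_i'(p_i(u))+D_{i,i}\cdot(u-p_i(u)),\qquad \wt g(x):=A^\top\big(\psi_i((Ax)_i)\big)_{i\in[n]} .
\end{align*}
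One step maps $x$ to $x^+:=x-\wt H^{-1}\wt g(x)$.
\end{definition}

Once $\wt H^{-1}$ is known, a step takes time $O(\nnz(A)+d^2)$.

\subsection{One Step Shrinking Lemma}\label{sec:shrink}

\begin{lemma}\label{lem:shrink}
For every $x\in\R^d$, we have $\|x^+-x^*\|_{\wt H}\le\frac13\|x-x^*\|_{\wt H}$.
\end{lemma}
\begin{proof}
Since $\psi_i=\varphi_i'$ on $J_i$ and $(Ax^*)_i\in J_i$, we have $\wt g(x^*)=\nabla L(x^*)={\bf 0}_d$.

The function $\psi_i$ is continuous, with derivative $\varphi_i''$ inside $J_i$ and $D_{i,i}$ outside. By Lemma~\ref{lem:constant}, all its difference quotients lie in $[0.8D_{i,i},1.2D_{i,i}]$. Hence
\begin{align*}
\wt g(x)=\wt g(x)-\wt g(x^*)=A^\top EA\,(x-x^*)
\end{align*}
for a diagonal matrix $E$ with $0.8D\preceq E\preceq1.2D$. By Eq.~\eqref{eq:sketch}, every such $E$ satisfies
\begin{align}\label{eq:sandwich}
\tfrac23\wt H\preceq A^\top EA\preceq\tfrac43\wt H .
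\end{align}
Now
\begin{align*}
\wt H^{1/2}(x^+-x^*)=\big(I_d-\wt H^{-1/2}A^\top EA\wt H^{-1/2}\big)\cdot\wt H^{1/2}(x-x^*).
\end{align*}
The first factor on the right is symmetric, and its eigenvalues lie in $[-\frac13,\frac13]$ by Eq.~\eqref{eq:sandwich}.
\end{proof}

\subsection{Initialization}\label{sec:start}

Part 1 of the next lemma already gives the theorem with $\Gamma=\log\kappa$. Part 2 is only needed to remove the dependence on $\kappa$.

\begin{lemma}\label{lem:start}
Let $\mu$ be the least eigenvalue of $\wt H$, let $K_1=\tr(\wt H)\tr(\wt H^{-1})$, and let $K_2=\sqrt n/r^3$. Let $\kappa$ be the condition number of $\nabla^2L(x^*)$. Then
\begin{itemize}
\item Part 1. $\|x_0-x^*\|_{\wt H}^2\le K_1\mu r^2$ and $K_1\le2d^2\kappa$.
\item Part 2. $\|{\bf 0}_d-x^*\|_{\wt H}^2\le K_2\mu r^2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
We have $\|\wt H\|/\mu\le K_1\le d^2\|\wt H\|/\mu$. The left inequality gives the first claim. By Lemma~\ref{lem:constant}, the matrix $\nabla^2L(x^*)$ has the form $A^\top EA$ in Eq.~\eqref{eq:sandwich}. So $\|\wt H\|/\mu\le2\kappa$, which gives the second claim.

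{\bf Proof of Part 2.}
By optimality, $\|\diag(w)Ax^*\|_2^2\le2L(x^*)\le2L({\bf 0}_d)\le(\sqrt n+R)^2$. Therefore
\begin{align*}
\|x^*\|_H^2\le(\sqrt n+R)^2+(2+R)e^{2R^2}R^4\le2ne^{R^2}+3e^{5R^2}\le5\sqrt nM,
\end{align*}
where the first step uses Part 2 of Lemma~\ref{lem:derivatives} and $\|Ax^*\|_2\le R^2$, and the second uses $1+R^2\le e^{R^2}$ and $2+R\le3e^{R^2}$. Also $\mu\ge0.9\lambda\sigma_{\min}(A)^2\ge0.9l\ge9Mr$. Hence $\|x^*\|_{\wt H}^2\le5.5\sqrt nM\le\sqrt n\mu/r=K_2\mu r^2$.
\end{proof}

\subsection{Main Result}\label{sec:main}

If $\epsilon\ge r$, then $x_0$ is already a valid output, so we assume $\epsilon<r$.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $f\in\{\exp,\cosh,\sinh\}$, and assume the hypotheses of Definition~\ref{def:hyp}. Let $\epsilon\in(0,r)$ and $\delta\in(0,0.1)$. Let $T=\lceil\log(r/\epsilon)\rceil$ and $\Gamma=\max\{0,\log\min\{\kappa,1/r\}\}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\wt x$ with
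\begin{align*}
\|\wt x-x^*\|_2\le\epsilon,
\end{align*}
and its running time is as follows.
\begin{itemize}
\item Part 1. It runs $T$ iterations of time $O(\nnz(A)+d^2)$ each, after a setup whose time is bounded by Eq.~\eqref{eq:setup}.
\item Part 2. Suppose that $\Gamma\le T\cdot\poly(\log(n/\delta))$, which follows from any one condition in Eq.~\eqref{eq:regimes}. Then the whole computation, including the setup, divides into $T$ iterations of time $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$ each.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sketch}, Eq.~\eqref{eq:sketch} holds with probability at least $1-\delta$. Nothing else is random. The algorithm makes $S+T$ steps, so
\begin{align*}
\|\wt x-x^*\|_2\le\mu^{-1/2}\|\wt x-x^*\|_{\wt H}\le3^{-S-T}\sqrt K\,r\le\epsilon,
\end{align*}
where the first step uses $\wt H\succeq\mu I_d$, the second uses Lemmas~\ref{lem:shrink} and~\ref{lem:start}, and the last uses the choice of $S$ and $T$.

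{\bf Proof of Part 1.}
Since $K\le\min\{2d^2\kappa,\sqrt n/r^3\}$, we have $S=O(\log(2n)+\Gamma)$. Adding the cost of $S$ steps to that of Lemma~\ref{lem:sketch} gives Eq.~\eqref{eq:setup}.

{\bf Proof of Part 2.}
Split the $S+T$ steps into $T$ consecutive groups of at most $1+\lceil S/T\rceil\le\poly(\log(n/\delta))$ steps, and charge the sketch to the first group.
\end{proof}

\begin{remark}
For $f=\exp$, Theorem 6.11 of \cite{lsz23} prints the weight condition as $\lambda\ge l$, while the lemma it refers to assumes $\lambda>l/\sigma_{\min}(A)^2$. Our proof also applies to the printed condition. Apart from Part 2 of Lemma~\ref{lem:start}, it uses only $\lambda\ge le^{-R^2}$. So if $\lambda\ge l$, we set $K_2=\infty$ and obtain the same bounds with $\Gamma=\log\kappa$.
\end{remark}

\appendix

\section{The Original Statement}\label{app:orig}

Section~\ref{app:gaps} explains why the original algorithm and analysis have to change. Section~\ref{app:gamma} discusses the term $\Gamma$.

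\subsection{Two Counterexamples}\label{app:gaps}

\paragraph{The original update can be slow.}
Take $n=d=1$, $A=b=1$, $f=\exp$, $R=3$, $w^2=l+2$ and $x_0=r=0.1l/M$. Then $x^*=0$ and all the hypotheses hold. Since $w^2=10Mr+2$, we have $w^2r\le e^r$ when $l$ is large. For $u\in[r/2,r]$ this gives
\begin{align*}
0<L'(u)=e^{2u}-e^u+w^2u\le2e^{2u},\qquad L''(u)=2e^{2u}-e^u+w^2\ge e^{2u}.
\end{align*}
The update of \cite[Definition 6.7]{lsz23} divides $L'$ by at least $0.99L''$, so each step in this range has length less than $3$. It needs at least $r/6$ steps to leave $[r/2,r]$. For fixed $\epsilon$ and large $r$, this exceeds $\log(r/\epsilon)$. The source of the error is that the Hessian is shown to be Lipschitz only for $\|x\|_2\le R$, and $x_0$ may lie outside that ball.

\paragraph{Spectral approximation does not give Euclidean contraction.}
Fact 2.6 of \cite{lsz23}, used in Lemma 6.9 there, asserts that $(1-\eta)H\preceq\wt H\preceq(1+\eta)H$ implies $\|\wt H^{-1}(\wt H-H)\|\le2\eta$. For every $a>0$, the matrices
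\begin{align*}
H=\begin{pmatrix}1&0\\0&a^2\end{pmatrix},\qquad \wt H=\begin{pmatrix}1&\eta a\\\eta a&a^2\end{pmatrix}
\end{align*}
satisfy the premise. But the $(2,1)$ entry of $\wt H^{-1}(\wt H-H)$ is $\eta/(a(1-\eta^2))$, which is unbounded as $a\to0$.

\subsection{The Warm-up Term}\label{app:gamma}

The warm-up is needed only because we sketch. If the setup instead computes $\wt H=H$ exactly, in time $O(nd^{\omega-1})$, then Eq.~\eqref{eq:constant} and $H\succeq lI_d$ give
\begin{align*}
\|I_d-H^{-1}A^\top EA\|\le R^2\|D-E\|/l\le0.2 .
\end{align*}
In that case $T$ steps from $x_0$ suffice on every input.

Deleting $\Gamma$ from Eq.~\eqref{eq:setup}, by any algorithm, would have the following consequence for least squares. Suppose we are given $A$, $y$ and $a$ with $\|A\|,\|y\|_2,\|A^\dagger y\|_2\le1$ and $0<a\le\sigma_{\min}(A)$. Let $\tau=Ca^2/\sqrt n$ for a small absolute constant $C>0$, and take
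\begin{align*}
f=\sinh,\quad w={\bf 1}_n,\quad b=\tau y,\quad R=1,\quad l=a^2,\quad x_0={\bf 0}_d,\quad r=\tau,\quad\epsilon=\tau/10 .
\end{align*}
From $L(x^*)\le L({\bf 0}_d)$ we get $\|Ax^*\|_2\le\tau$. For $|u|\le1$, we have $\varphi_i'(u)=2u-b_i+O(|u|^3+|b_i|u^2)$. So $\nabla L(x^*)={\bf 0}_d$ gives
\begin{align*}
\|2x^*/\tau-A^\dagger y\|_2=O(\tau^2/a)\le0.05 .
\end{align*}
In particular $\|x^*\|_2\le r$, and Definition~\ref{def:hyp} is satisfied. Then $2\wt x/\tau$ is within $1/4$ of $A^\dagger y$, and it would be computed in time $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$ however ill-conditioned $A$ is. We know of no least squares algorithm with this guarantee, and we do not claim that none exists.

\end{document}
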